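\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{newfloat}
\usepackage{hyperref}
\DeclareFloatingEnvironment[fileext=lop]{Algorithm}

\newcommand{\veps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cst}{C^{\star}}
\newcommand{\dst}{d^{\star}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fair}[1]{\textup{fair-cost}(#1)}
\newcommand{\costt}[1]{\textup{cost}(#1)}
\newcommand{\SR}{\textup{\texttt{Sample-Requests}}}
\newcommand{\Prune}{\textup{\texttt{Prune}}}
\newcommand{\Swaps}{\textup{\texttt{Random-Swaps}}}
\newtheorem{fact}{Fact}
\allowdisplaybreaks
\begin{document}

\title{Socially Fair Clustering in Single-Exponential FPT Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the \emph{socially fair $k$-median/$k$-means problem}. The input consists of $\ell$ groups of weighted points and a set of feasible centers in a metric space, $n$ points in all. The task is to open $k$ centers so that the most expensive group pays as little as possible. Goyal and Jaiswal~\cite{GJ} gave $(3+\veps)$ and $(9+\veps)$ approximations for the median and means versions in time $(k/\veps)^{O(k)}\cdot n^{O(1)}$. They also showed that, under Gap-ETH, no FPT (fixed parameter tractable) algorithm beats the constants $3$ and $9$.

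We obtain the same guarantees in randomized time $2^{O(k/\veps)}\cdot n\log^3 n$, for any number of groups. For every fixed $\veps$, this lowers the dependence on $k$ from $2^{O(k\log k)}$ to $2^{O(k)}$. We prove that this is optimal: under Gap-ETH, no constant factor can be achieved in time $2^{o(k)}\cdot n^{O(1)}$, even on uniform metrics. We also give a second algorithm, with running time $2^{O(k^2\log k)}\cdot n^{O(1)}/\veps$. For average group costs and polynomially bounded integer distances, it attains the factors $3$ and $9$ exactly in FPT time.
\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-median and $k$-means objectives judge a set of centers by the total cost of the points. A solution of small total cost can still serve one part of the population badly, for instance when that part is small or remote. Abbasi, Bhaskara and Venkatasubramanian~\cite{ABV} and Ghadiri, Samadi and Vempala~\cite{GSV21} therefore proposed to compute the cost of each demographic group separately and to minimize the largest one. The same objective had appeared earlier in robust optimization, where the groups are demand scenarios~\cite{AGGN}. We use the weighted formulation of Makarychev and Vakilian~\cite{MV}.

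\begin{definition}[Socially Fair Clustering]
An instance consists of a metric space $(\X,d)$, a finite set $F\subseteq\X$ of feasible centers, finite groups $P_1,\dotsc,P_\ell\subseteq\X$ with positive weight functions $w_1,\dotsc,w_\ell$, a positive integer $k\le |F|$, and a real number $z\ge1$. For $C\subseteq F$, let $d(p,C)=\min_{c\in C}d(p,c)$ and
\[
\costt{C,P_j}=\sum_{p\in P_j}w_j(p)\cdot d(p,C)^z,\qquad
\fair{C}=\max_{1\le j\le\ell}\ \costt{C,P_j}.
\]
The task is to find a set $C\subseteq F$ of at most $k$ centers that minimizes $\fair{C}$.
\end{definition}

The cases $z=1$ and $z=2$ are the socially fair $k$-median and $k$-means problems. The weights $w_j(p)=1/|P_j|$ give the average cost of each group. We write $n=|F|+\sum_j|P_j|$ and treat $z$ as a constant.

In polynomial time, one can achieve the factor $O(\log\ell/\log\log\ell)$~\cite{MV}, and constant factors are ruled out under standard assumptions~\cite{BCMN}. This motivates algorithms that are FPT in $k$. Goyal and Jaiswal~\cite{GJ} gave a randomized $(3^z+\veps)$-approximation with running time $(k/\veps)^{O(k)}\cdot n^{O(1)}$. They also proved that, under Gap-ETH, the factor $3^z-\veps$ cannot be achieved in time $g(k)\cdot n^{o(k)}$ for any function $g$. So the constant $3^z$ is settled, and what remains is the time needed to reach it. To our knowledge, their running time has not been improved for general metrics and an unrestricted number of groups. Our main result removes the factor $k^{O(k)}$ and makes the dependence on $n$ almost linear.

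\begin{theorem}[Main Theorem]\label{thm:main}
Let $z\ge1$ and $0<\veps\le1$. There is a randomized algorithm for socially fair clustering that runs in time $2^{O(k/\veps)}\cdot n\log^3 n$ and, with probability at least $1-1/n$, returns a $(3+\veps)^z$-approximate solution. The constants in the running time do not depend on $z$ or $\ell$.
\end{theorem}

\noindent Since $(3+\veps)^z\le 3^z+z4^{z-1}\veps$, rescaling $\veps$ gives the factor $3^z+\veps$ within the same time bound for every fixed $z$. We single out the two standard cases.

\begin{corollary}[$k$-median]
Socially fair $k$-median has a randomized $(3+\veps)$-approximation with running time $2^{O(k/\veps)}\cdot n\log^3n$.
\end{corollary}

\begin{corollary}[$k$-means]
Socially fair $k$-means has a randomized $(9+\veps)$-approximation with running time $2^{O(k/\veps)}\cdot n\log^3n$.
\end{corollary}

Theorem~\ref{thm:main} is aimed at fixed $\veps$. When $\veps$ is as small as $1/n$, neither it nor the algorithm of~\cite{GJ} is FPT in $k$. Our second result covers this range.

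\begin{theorem}[Polynomial Dependence on $1/\veps$]\label{thm:eps}
Let $z\ge1$ be fixed, let $0<\veps\le1$, and let $L\ge1$ be an integer. There is a randomized algorithm for socially fair clustering that runs in time $(2k)^{O(kL)}\cdot\veps^{-k/L}\cdot n^{O(1)}$ and, with probability at least $1-1/n$, returns a $(3^z+\veps)$-approximate solution. For $L=k$, the running time is $2^{O(k^2\log k)}\cdot n^{O(1)}/\veps$.
\end{theorem}

\noindent The choice $L=1$ recovers the bound of~\cite{GJ}. The choice $L=k$ removes the additive $\veps$ altogether for average costs and polynomially bounded integer distances (Corollary~\ref{cor:exact}). Finally, we show that an exponential dependence on $k$ is necessary, however large a constant factor one accepts.

\begin{theorem}[No Subexponential Approximation]\label{thm:lower}
Assume randomized Gap-ETH. For all constants $\alpha\ge1$ and $z\ge1$, socially fair clustering has no $\alpha$-approximation with running time $2^{o(k)}\cdot n^{O(1)}$. This holds even if all weights and all nonzero distances equal $1$.
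\end{theorem}

\noindent Thus, for fixed $\veps$, the best possible dependence on $k$ of a $(3^z+\veps)$-approximation is $2^{\Theta(k)}$. We next explain how our methods relate to earlier ones.

\section{Related Work}

The closest work is that of Goyal and Jaiswal~\cite{GJ}. They round a linear program (LP) to a $(1+\veps)$-approximate solution with $O((k/\veps^2)\log^2n)$ centers, and then try all its $k$-element subsets. Dai, Li and Peng~\cite{DLP} use a similar bi-criteria step to obtain FPT $(3+\veps)$-approximations for every monotone norm of the distances, and for symmetric norms with capacities. This enumeration costs $(\log n)^{\Theta(k)}$, which becomes $k^{O(k)}\cdot n^{O(1)}$ in the final bound. The same happens in the coreset-based algorithm of Cohen-Addad \emph{et al.}~\cite{CGKLL} for one group. Our proof of Theorem~\ref{thm:main} uses no LP and no coreset. Our proof of Theorem~\ref{thm:eps} does build on~\cite{GJ}. It starts from a much less accurate bi-criteria solution and corrects the error by swaps.

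The closest technique is that of F.~Abbasi \emph{et al.}~\cite{ABB23}, who give parameterized approximation schemes for monotone norms in metrics of bounded scatter dimension. We borrow two of their ideas: collecting \emph{requests}, each of which asks for a center within a given distance of a given point, and sampling these points according to a subgradient of the objective. Their algorithm guesses the cluster of every request, at the price of a factor $k$ per request. Ours keeps neither clusters nor tentative centers while it samples. It samples against a distance bound that holds for \emph{every} solution serving the requests. The clusters are found only afterwards, by the standard dynamic program for set cover~\cite{FKW}. The main work is to show that $O(k/\veps)$ requests suffice and can be found with probability $2^{-O(k/\veps)}$.

Sampling points in proportion to their current cost is the idea behind $k$-means++~\cite{AV}. Pulyassary and Swamy~\cite{PS} recently used it to get a constant factor with $O(k)$ centers for symmetric norms. The socially fair objective is not symmetric, and we open only $k$ centers.

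Other work restricts the metric or changes the parameter. In discrete Euclidean spaces, a factor strictly below $3^z$ is achievable in FPT time~\cite{ABB24}. Ghadiri, Singh and Vempala~\cite{GSV22} give constant factors in polynomial time when $\ell$ is fixed, and a constant factor is now known in FPT time with parameter $\ell$~\cite{APPROX26}. In our results the metric and the number of groups are arbitrary.

\section{Notations and Facts}\label{sec:notation}

We write $[t]=\{1,\dotsc,t\}$. A point that lies in several groups is replaced by one copy per group. Let $P$ be the resulting disjoint union of the groups, and let $w(p)$ be the weight of $p\in P$. We write $\nu(p)$ for a center of $F$ closest to $p$. Distance queries, arithmetic on reals (including powers and roots), and drawing a uniform random number take unit time. As in~\cite{GJ}, solving an LP of polynomial size counts as $n^{O(1)}$ time; this is needed only for Theorem~\ref{thm:eps}.

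Fix an optimal solution $\Cst=\{c_1^\star,\dotsc,c_k^\star\}$. Let $OPT=\fair{\Cst}$ and $\dst(p)=d(p,\Cst)$. For a nonnegative function $x$ defined on $P$, put
\[
\|x\|=\max_{j\in[\ell]}\Big(\sum_{p\in P_j}w(p)\,x(p)^z\Big)^{1/z}.
\]
This quantity is monotone and homogeneous in $x$, and $\fair{C}=\|d(\cdot,C)\|^z$. We write $\opt=\|\dst\|=OPT^{1/z}$ and $\omega_p=w(p)^{1/z}$. The first fact is immediate from the definition.

\begin{fact}\label{fact:max}
For every $x\ge0$, we have $\max_p\omega_p\,x(p)\le\|x\|\le n\cdot\max_p\omega_p\,x(p)$.
\end{fact}

Let $u\ge0$ satisfy $\|u\|>0$, and let $P_j$ be the first group that attains the maximum in $\|u\|$. We denote by $\mu_u$ the distribution that picks $p\in P_j$ with probability $w(p)u(p)^z/\|u\|^z$. It only picks points with $u(p)>0$.

\begin{fact}[Sampling Inequality]\label{fact:sample}
For every $x\ge0$, we have $\E_{p\sim\mu_u}[x(p)/u(p)]\le\|x\|/\|u\|$.
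\end{fact}

\noindent Indeed, by Jensen's inequality, the $z$-th power of the left side is at most
\[
\E\big[x(p)^z/u(p)^z\big]\le\sum_{p\in P_j}w(p)x(p)^z/\|u\|^z\le\|x\|^z/\|u\|^z .
\]
We also use the following consequence of convexity.

\begin{fact}\label{fact:power}
For $x_1,\dotsc,x_t\ge0$, we have $(x_1+\dots+x_t)^z\le t^{z-1}(x_1^z+\dots+x_t^z)$.
\end{fact}

\section{Single-Exponential FPT Approximation}\label{sec:main}

This section proves Theorem~\ref{thm:main}. The algorithm has two parts.
\begin{enumerate}
\item A sampling procedure produces $O(k/\veps)$ requests. With probability $2^{-O(k/\veps)}$, the optimal solution serves them, and every solution that serves them is $(3+\veps)^z$-approximate.
\item A dynamic program over the subsets of the requests finds $k$ centers that serve them.
\end{enumerate}
The two parts are the subjects of Sections~\ref{sec:sampling} and~\ref{sec:conversion}.

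\subsection{Sampling the Requests}\label{sec:sampling}

\begin{definition}[Requests and Envelopes]
A \emph{request} is a pair $(q,\rho)$ of a point $q\in P$ and a radius $\rho\ge0$. A center set $C$ \emph{serves} it if $d(q,C)\le\rho$. A request, or a set of requests, is \emph{valid} if $\Cst$ serves it. The \emph{envelope} of a nonempty finite set $R$ of requests is the function
\[
u_R(x)=\min_{(q,\rho)\in R}\big(d(x,q)+\rho\big),\qquad x\in\X .
\]
\end{definition}

An envelope is $1$-Lipschitz, and it can only decrease when requests are added. By the triangle inequality,
\begin{equation}\label{eq:serve}
d(x,C)\le u_R(x)\quad\text{for all $x\in\X$, whenever $C$ serves $R$.}
\end{equation}
Call $R$ \emph{good} if it is valid and $\|u_R\|\le(3+\veps)\,\opt$. Our aim is to find a small good set.

The algorithm evaluates envelopes only on $P$. The analysis follows their values at the $k$ optimal centers, by means of the next observation.

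\begin{lemma}\label{lem:progress}
Let $(p,\rho)$ be a valid request and let $c\in\Cst$ be closest to $p$. Let $u$ and $u'$ be the envelopes of a request set before and after $(p,\rho)$ is added, and let $v$ be any envelope. Then
\[
u(c)\ge u(p)-\rho,\qquad u'(c)\le2\rho,\qquad v(c)\le v(p)+\rho .
\]
\end{lemma}
\begin{proof}
We have $d(p,c)\le\rho$. The first and third bounds follow from the Lipschitz property. The second follows from $u'(c)\le d(c,p)+\rho$. \qed
\end{proof}

So a valid request with $\rho<u(p)/3$ strictly lowers the envelope at some optimal center, and the algorithm does not need to know which one. This is the source of the constant $3$.

The procedure needs a rough estimate of $\opt$ and a way to shrink a set of requests. Both come from classical greedy rules for center problems~\cite{DF,HS,Plesnik}. The proofs are in Appendices~\ref{app:rough} and~\ref{app:prune}.

\begin{lemma}\label{lem:rough}
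In time $O(nk)$ one can find a set $C_0\subseteq F$ of at most $k$ centers with $\|d(\cdot,C_0)\|\le5n\cdot\opt$.
\end{lemma}

\begin{lemma}\label{lem:prune}
There is a procedure \Prune\ that takes a nonempty set $R$ of requests and, in time $O(|R|(k+\log|R|))$, either fails or returns a subset $R'$ with $|R'|\le k$ and $u_{R'}\le3u_R$. It does not fail if $R$ is valid.
\end{lemma}

\begin{Algorithm}[ht]
\begin{framed}
\noindent\SR$(G,\veps)$\\[1mm]
\textbf{Inputs}: the instance, an estimate $G$ of $\opt$, and an accuracy $\veps\le1$.\\
\textbf{Output}: a list of request sets. Below, $u$ always denotes the envelope of the current set $R$.
\begin{tabbing}
(00)\quad\=\qquad\=\qquad\=\qquad\=\kill
(1)\>$R\gets\Prune(\{(p,G/\omega_p):p\in P\})$\\
(2)\>For $s=\lceil\log_2n\rceil$ down to $1$:\\
(3)\>\>$v\gets u$\\
(4)\>\>While $\|u\|>10\cdot2^sG$, but at most $3k$ times:\\
(5)\>\>\>Draw $p\sim\mu_u$ conditioned on $v(p)\le4u(p)$\\
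(6)\>\>\>Add $(p,\,u(p)/5)$ to $R$\\
(7)\>$R\gets\Prune(R)$\\
(8)\>$v\gets u$; output $R$\\
(9)\>Repeat $\lfloor108k/\veps\rfloor$ times:\\
(10)\>\>Draw $p\sim\mu_u$ and, independently, an integer $t\ge1$ with probability $2^{-t}$\\
(11)\>\>$\theta\gets(\veps t/36)\cdot\sqrt{v(p)/u(p)}$\\
(12)\>\>Add $(p,\,(1-\theta)\,u(p)/3)$ to $R$; output $R$
\end{tabbing}
\end{framed}
\vspace*{-4mm}
\caption{The sampling procedure. A run stops early if \Prune\ fails, a distribution is undefined, or a radius is negative.}
\label{alg:sample}
\end{Algorithm}

Algorithm~\ref{alg:sample} gives the procedure. It has two phases.
\begin{itemize}
\item Phase 1, in Lines (1)--(7), brings $\|u\|$ down to $O(\opt)$ by halving a bound on it in each stage $s$. It may make $\Theta(k\log n)$ draws, so a constant failure probability per draw would be too much. However, a draw in stage $s$ fails with probability at most $2^{-s}$, and these probabilities add up to $O(k)$.
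\item Phase 2, in Lines (8)--(12), brings $\|u\|$ down to $(3+\veps)\opt$. The radius of a new request is below $u(p)/3$ by a random relative amount $\theta$. A larger $\theta$ is less likely to be valid but makes more progress. The analysis weighs these two effects against each other.
\end{itemize}

\begin{lemma}[Phase 1]\label{lem:phase1}
Let $\opt>0$ and $\opt\le G\le2\,\opt$. With probability at least $4^{-3k}$, Line (7) produces a valid set $R$ with $|R|\le k$ and $\|u_R\|\le120\,\opt$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:max}, $\dst(p)\le G/\omega_p$ for all $p$, so the requests in Line (1) are valid. After pruning, $u(p)\le3G/\omega_p$ for all $p$. Hence $\|u\|\le3nG$.

Suppose that stage $s$ starts with a valid set whose envelope $v$ satisfies $\|v\|\le20\cdot2^sG$. This is true of the first stage. We show that, with probability at least $(1-2^{-s})^{3k}$, the stage ends with a valid set and $\|u\|\le10\cdot2^sG$. This is the starting condition of the next stage.

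Consider a moment of the stage at which $\|u\|>10\cdot2^sG$. For $p\sim\mu_u$, Fact~\ref{fact:sample} and Markov's inequality give
\[
\Pr[v(p)>4u(p)]\le\frac{\|v\|}{4\|u\|}\le\frac12,\qquad
\Pr[\dst(p)>u(p)/5]\le\frac{5\,\opt}{\|u\|}\le2^{-s-1}.
\]
So the draw in Line (5) is well defined, and the new request is valid with probability at least $1-2^{-s}$.

Charge a valid request to the center $c$ of Lemma~\ref{lem:progress}. With $\rho=u(p)/5$, that lemma gives
\[
u(c)\ge\tfrac45u(p)>0,\qquad
u'(c)\le\tfrac25u(p)\le\tfrac12u(c),\qquad
v(c)\le\tfrac{21}{5}u(p)<8u(c).
\]
By the second inequality, $u(c)\le v(c)/8$ once $c$ has been charged three times in this stage. By the third, it cannot be charged again. Thus, after $3k$ valid draws, no further draw could be valid. By the previous paragraph, this forces $\|u\|\le10\cdot2^sG$. The stage therefore succeeds whenever all of its at most $3k$ draws are valid, which proves the claim about stage $s$.

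Since $1-x\ge4^{-x}$ for $0\le x\le1/2$, all stages succeed with probability at least $\prod_{s\ge1}(1-2^{-s})^{3k}\ge4^{-3k}$. In that case $\|u\|\le20G\le40\,\opt$ before Line (7), and pruning loses a factor of at most $3$. \qed
\end{proof}

\begin{lemma}[Phase 2]\label{lem:phase2}
Suppose that Phase 2 starts with a valid set $R_1$ whose envelope $v$ satisfies $\|v\|\le120\,\opt$. Then it outputs a good set with probability at least $6^{-108k/\veps}$.
\end{lemma}
\begin{proof}
For a request set $R\supseteq R_1$, define the potential
\[
\Psi(R)=\frac{108}{\veps}\sum_{c\in\Cst:\ v(c)>0}\sqrt{\frac{u_R(c)}{v(c)}} .
\]
It lies between $0$ and $108k/\veps$. Fix a valid set $R\supseteq R_1$ that is not good, let $u=u_R$, and consider one iteration of Lines (10)--(12). Let $R_{p,t}$ be the set that results from drawing $p$ and $t$. Define
\[
H(p)=\sqrt{\frac{v(p)}{u(p)}}\ge1,\qquad
Y(p)=\max\Big\{0,\ 1-\frac{3\dst(p)}{u(p)}\Big\},\qquad
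J(p)=\Big\lfloor\frac{36\,Y(p)}{\veps H(p)}\Big\rfloor .
\]
We have $\theta=\veps tH(p)/36>0$. The new request is valid exactly when $\theta\le Y(p)$, that is, when $t\le J(p)$. In that case $\theta\le1$, so its radius is nonnegative.

\medskip\noindent\emph{Step 1: a valid draw lowers the potential by at least $t$.}
Let $t\le J(p)$. Apply Lemma~\ref{lem:progress} with $\rho=(1-\theta)u(p)/3$, and note that $\rho\le u(p)/3\le v(p)/3$. We get
\[
u(c)\ge\tfrac23u(p),\qquad u'(c)\le(1-\theta)\cdot\tfrac23u(p),\qquad 0<u(c)\le v(c)\le\tfrac43v(p).
\]
Using $1-\sqrt{1-\theta}\ge\theta/2$, it follows that
\[
\frac{\sqrt{u(c)}-\sqrt{u'(c)}}{\sqrt{v(c)}}
\ \ge\ \frac{(1-\sqrt{1-\theta})\sqrt{2u(p)/3}}{\sqrt{4v(p)/3}}
\ \ge\ \frac{\theta}{2\sqrt2\,H(p)}
\ \ge\ \frac{\veps t}{108}.
\]
The other terms of the potential do not increase. Hence
\begin{equation}\label{eq:drop}
\Psi(R_{p,t})\le\Psi(R)-t\qquad\text{for }1\le t\le J(p).
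\end{equation}

\noindent\emph{Step 2: there are enough valid draws.}
All expectations below are over $p\sim\mu_u$. Since $\|u\|>(3+\veps)\opt$, Fact~\ref{fact:sample} gives
\[
\E[Y]\ge1-\frac{3\,\opt}{\|u\|}\ge\frac{\veps}{3+\veps}\ge\frac\veps4,
\qquad
\E[H^2]\le\frac{\|v\|}{\|u\|}\le40 .
\]
By the definition of $J$, we have $Y\le\veps H(J+1)/36$. The Cauchy--Schwarz inequality now yields
\[
\frac\veps4\le\frac{\veps}{36}\sqrt{40\cdot\E[(J+1)^2]},
\qquad\text{so}\qquad \E[(J+1)^2]\ge\frac{81}{40}>2 .
\]
Since $3^t\ge2t+1$ for all integers $t\ge1$, we conclude that
\begin{equation}\label{eq:enough}
\E\Big[\sum_{t=1}^{J}3^t\Big]\ge\E\big[(J+1)^2-1\big]\ge1 .
\end{equation}

\noindent\emph{Step 3: induction.}
For a valid set $R\supseteq R_1$, let $\pi(R)$ be the probability that iterating Lines (10)--(12) from $R$ reaches a good set within $\lfloor\Psi(R)\rfloor$ iterations. We prove that $\pi(R)\ge6^{-\Psi(R)}$, by strong induction on $\lfloor\Psi(R)\rfloor$.

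If $R$ is good, then $\pi(R)=1$. This covers the case $\Psi(R)<1$: if $R$ is not good, then a valid draw exists by~\eqref{eq:enough}, and so $\Psi(R)\ge1$ by~\eqref{eq:drop}. Now suppose that $R$ is not good. For $t\le J(p)$, the set $R_{p,t}$ is valid and $\lfloor\Psi(R_{p,t})\rfloor\le\lfloor\Psi(R)\rfloor-1$. Therefore
\begin{align*}
\pi(R)&\ge\E\Big[\sum_{t=1}^{J(p)}2^{-t}\,\pi(R_{p,t})\Big]\\
&\ge\E\Big[\sum_{t=1}^{J(p)}2^{-t}\cdot6^{\,t-\Psi(R)}\Big]&&\text{(by induction and \eqref{eq:drop})}\\
&\ge6^{-\Psi(R)}.&&\text{(by \eqref{eq:enough})}
\end{align*}
The lemma follows by taking $R=R_1$. \qed
\end{proof}

\subsection{Conversion: Requests to Centers}\label{sec:conversion}

Serving a set of requests is a set cover problem whose universe is the set of requests. We solve it by the usual dynamic program~\cite{FKW}.

\begin{lemma}\label{lem:dp}
Given a set $R$ of requests, one can find at most $k$ centers of $F$ that serve $R$, or decide that there are none, in time $O(2^{|R|}\cdot|R|\cdot n)$. If $R$ is good, such centers exist and form a $(3+\veps)^z$-approximate solution.
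\end{lemma}
\begin{proof}
For $f\in F$, let $R_f\subseteq R$ be the requests that $f$ serves. For $S\subseteq R$, let $N(S)$ be the least number of centers that serve $S$. Then $N(\emptyset)=0$, and for $S\neq\emptyset$,
\[
N(S)=1+\min\{N(S\setminus R_f):f\in F,\ R_f\cap S\ne\emptyset\},
\]
where an empty minimum is $\infty$. We fill in the table in order of increasing $|S|$ and recover a solution by backtracking.

If $R$ is good, then $\Cst$ serves it, so $N(R)\le k$. By~\eqref{eq:serve}, the set $C$ that we find has $\fair{C}\le\|u_R\|^z\le(3+\veps)^z\cdot OPT$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Compute the set $C_0$ of Lemma~\ref{lem:rough} and let $U=\|d(\cdot,C_0)\|$. If $U=0$, return $C_0$. Otherwise $0<\opt\le U\le5n\cdot\opt$. So one of the values $G=U/2^i$, for integers $0\le i\le\log_2(5n)$, lies in $[\opt,2\,\opt]$.

For each of these values, run \SR\ independently $\lceil4^{3k}\,6^{108k/\veps}\ln n\rceil$ times. Apply Lemma~\ref{lem:dp} to every set that is output. Return the cheapest among $C_0$ and the solutions found.

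For the right value of $G$, Lemmas~\ref{lem:phase1} and~\ref{lem:phase2} show that each run outputs a good set with probability at least $4^{-3k}6^{-108k/\veps}$. Hence some run does so with probability at least $1-1/n$. The returned solution is then $(3+\veps)^z$-approximate.

For the running time, we store $u$ and $v$ as arrays indexed by $P$. Computing $\|u\|$, drawing a point, and updating $u$ after an insertion each take $O(n)$ time. Phase 1 therefore takes $k^{O(1)}\cdot n\log n$ time. Phase 2 outputs $O(k/\veps)$ sets, each with at most $k+108k/\veps$ requests. Producing these sets, converting them and evaluating the solutions takes $2^{O(k/\veps)}\cdot n$ time. There are $2^{O(k/\veps)}\log^2n$ runs, so the total is $2^{O(k/\veps)}\cdot n\log^3n$. \qed
\end{proof}

\begin{remark}\label{rem:norms}
The proof uses only that $\|\cdot\|$ is monotone and homogeneous and satisfies Facts~\ref{fact:max} and~\ref{fact:sample}. Consider any monotone norm on $\mathbb{R}^P$, with an oracle that returns, for $u\ge0$, a vector $g\ge0$ such that $\langle g,u\rangle=\|u\|$ and $\langle g,x\rangle\le\|x\|$ for all $x$. Both facts hold if $\omega_p$ is the norm of the $p$-th unit vector and $\mu_u(p)=g(p)u(p)/\|u\|$. So every such norm has a $(3+\veps)$-approximation that uses $2^{O(k/\veps)}\cdot n\log^3n$ operations and oracle calls. This is the objective treated in~\cite[Corollary~2.10]{DLP}.
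\end{remark}

\section{FPT Approximation with Polynomial Dependence on $1/\veps$}\label{sec:eps}

This section proves Theorem~\ref{thm:eps}. Again there are two parts.
\begin{enumerate}
\item We compute a bi-criteria solution $D$ of accuracy $\eta$, where $\eta$ is about $\veps^{1/L}$.
\item As in~\cite{GJ}, we guess the point of $D$ closest to each optimal center. We then make $kL$ random swaps, which reduce the error from $O(\eta)$ to $\veps$.
\end{enumerate}

\subsection{Bi-criteria Approximation}

Let $a_p=d(p,F)$. We need a bi-criteria solution whose error is proportional only to the part of the cost that exceeds the unavoidable distances $a_p$. The filtering method of Lin and Vitter~\cite{LV} provides one. The proof is in Appendix~\ref{app:bicriteria}.

\begin{lemma}\label{lem:bicriteria}
For $0<\eta<1$, one can compute in polynomial time a set $D\subseteq F$ with $|D|\le(k/\eta)\ln n+1$ such that the distances $b_p=d(p,D)$ satisfy
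\[
\sum_{p\in P_j}w(p)\big(\eta\,a_p^z+(1-\eta)\,b_p^z\big)\le OPT\qquad\text{for all }j\in[\ell].
\]
\end{lemma}

We apply the lemma with
\[
\kappa=\frac{\veps}{2z\,6^z},\qquad \eta=\frac18\Big(\frac\kappa2\Big)^{1/L}\le\frac18 .
\]
Define the nonnegative quantities
\[
s_p=b_p-a_p,\qquad m_p=w(p)(b_p^z-a_p^z),\qquad M_j=\sum_{p\in P_j}m_p .
\]
The lemma gives two bounds for every group:
\begin{equation}\label{eq:D}
\costt{D,P_j}\le OPT+\eta M_j,\qquad \costt{D,P_j}\le \frac{OPT}{1-\eta}\le2\cdot OPT .
\end{equation}

\subsection{Conversion: Bi-criteria Solution to $k$ Centers by Swaps}

\begin{Algorithm}[ht]
\begin{framed}
\noindent\Swaps$(c_1,\dotsc,c_k)$\\[1mm]
\textbf{Input}: a tuple $C=(c_1,\dotsc,c_k)\in D^k$.\\
\textbf{Output}: the cheapest tuple seen, including the first and the last.
\begin{tabbing}
(0)\quad\=\qquad\=\kill
(1)\>Repeat $kL$ times:\\
(2)\>\>Choose a group $P_j$ that maximizes $\costt{C,P_j}$; stop if $M_j=0$\\
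(3)\>\>Draw $p\in P_j$ with probability $m_p/M_j$ and, independently, a uniform $i\in[k]$\\
(4)\>\>$c_i\gets\nu(p)$
\end{tabbing}
\end{framed}
\vspace*{-4mm}
\caption{The swapping procedure. The numbers $m_p$ depend on $D$ only and never change.}
\label{alg:swaps}
\end{Algorithm}

Algorithm~\ref{alg:swaps} describes the swaps. Let $r_i=d(c_i^\star,D)$. The \emph{gain} of index $i$ in a tuple $C$ is $g_i=r_i-d(c_i,c_i^\star)$, so $g_i\le r_i$. Call $C$ \emph{sound} if all its gains are nonnegative. Choosing a point of $D$ closest to each $c_i^\star$ gives a sound tuple in $D^k$. The next lemma shows that a successful swap multiplies a gain by $\Omega(1/\eta)$, which is why few swaps are needed.

\begin{lemma}\label{lem:swap}
Let $C$ be sound, with $\fair{C}>(3^z+\veps)\cdot OPT$. Then the procedure does not stop in Line (2). Moreover, with probability at least $1/(2k)$, the new gain $g_i'$ of the chosen index satisfies
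\[
g_i'>\frac{g_i}{8\eta}\qquad\text{and}\qquad g_i'>\frac{\kappa\,r_i}{2}.
\]
\end{lemma}
\begin{proof}
For a point $p$, let $i(p)$ be the index of a closest optimal center, and put
\[
\psi_p=\dst(p)+b_p-d(c_{i(p)},c^\star_{i(p)}).
\]
The triangle inequality gives $r_{i(p)}\le\dst(p)+b_p$. Hence $\psi_p\ge g_{i(p)}\ge0$. Let $h_p=\min\{1,\psi_p/s_p\}$ if $s_p>0$, and $h_p=0$ otherwise. Then
\[
d(p,C)\le\dst(p)+d(c_{i(p)},c^\star_{i(p)})=2\dst(p)+b_p-\psi_p\le2\dst(p)+\big((1-h_p)b_p+h_pa_p\big).
\]
By Fact~\ref{fact:power} and the convexity of $x\mapsto x^z$,
\[
w(p)\,d(p,C)^z\le3^{z-1}\big(2w(p)\dst(p)^z+w(p)b_p^z-h_pm_p\big).
\]
Summing over the group $P_j$ of Line (2) and using~\eqref{eq:D}, we obtain
\[
(3^z+\veps)\,OPT<3^{z-1}\Big(3\,OPT+\eta M_j-\sum_{p\in P_j}h_pm_p\Big),
\]
that is,
\begin{equation}\label{eq:tight}
\sum_{p\in P_j}h_pm_p+\frac{\veps\cdot OPT}{3^{z-1}}<\eta M_j .
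\end{equation}
In particular, $M_j>0$.

We bound the probabilities of two bad events for the point $p$ drawn in Line (3). The first is $h_p\ge4\eta$. By~\eqref{eq:tight} and Markov's inequality, it has probability at most $1/4$. The second is $s_p<\kappa(\dst(p)+b_p)$. A point with this property satisfies
\[
m_p\le w(p)\,z\,b_p^{z-1}s_p\le z\kappa\,w(p)(\dst(p)+b_p)^z\le z\kappa\,2^{z-1}w(p)\big(\dst(p)^z+b_p^z\big).
\]
By~\eqref{eq:D} and~\eqref{eq:tight}, the sum of $m_p$ over such points of $P_j$ is at most
\[
3z\kappa\,2^{z-1}\cdot OPT=\frac{\veps\cdot OPT}{4\cdot3^{z-1}}\le\frac{M_j}{4}.
\]
So the second event also has probability at most $1/4$.

Thus, with probability at least $1/(2k)$, neither event occurs and $i=i(p)$. In that case $s_p>0$, since $m_p>0$, and
\[
g_i\le\psi_p<4\eta s_p\le s_p/2,\qquad s_p\ge\kappa(\dst(p)+b_p)\ge\kappa r_i .
\]
Since $d(\nu(p),c_i^\star)\le a_p+\dst(p)$, the new gain is
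\[
g_i'\ge r_i-a_p-\dst(p)=g_i+s_p-\psi_p>s_p/2 .
\]
Both claims follow, because $s_p/2>g_i/(8\eta)$ and $s_p/2\ge\kappa r_i/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:eps}]
From every tuple in $D^k$, run \Swaps\ independently $\lceil(2k)^{kL}\ln n\rceil$ times. Return the cheapest tuple found.

Consider a run that starts from a sound tuple. Call a swap \emph{successful} if it satisfies the two inequalities of Lemma~\ref{lem:swap}. Such a swap keeps the tuple sound and leaves the other gains unchanged. In a sequence of successful swaps, no index $i$ can be chosen $L+1$ times, since its gain would then exceed $(\kappa r_i/2)\cdot(8\eta)^{-L}=r_i$. So after $kL$ successful swaps no further swap could succeed, and Lemma~\ref{lem:swap} implies that the tuple is $(3^z+\veps)$-approximate. The run therefore sees such a tuple with probability at least $(2k)^{-kL}$. Some repetition does so with probability at least $1-1/n$.

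Each run takes $kL\cdot n^{O(1)}$ time. Using $(\ln n)^k\le k!\cdot n$, the number of starting tuples is
\[
|D|^k\le\Big(\frac{2k\ln n}{\eta}\Big)^k=(16k\ln n)^k\Big(\frac{4z\,6^z}{\veps}\Big)^{k/L}\le(2k)^{O(k)}\cdot\veps^{-k/L}\cdot n .
\]
This gives the stated running time. \qed
\end{proof}

\begin{corollary}[Exact Factors]\label{cor:exact}
Suppose that $w_j(p)=1/|P_j|$ and that all distances are integers of value at most $\Delta$. Then socially fair $k$-median has a randomized $3$-approximation, and socially fair $k$-means has a randomized $9$-approximation, with running time $2^{O(k^2\log k)}\cdot(n\Delta)^{O(1)}$.
\end{corollary}
\begin{proof}
For $z\in\{1,2\}$, both $\fair{C}$ and $3^z\cdot OPT$ are fractions with denominator at most $n$. If they differ, they differ by at least $1/n^2$. Also $OPT\le\Delta^z$. Apply Theorem~\ref{thm:eps} with $L=k$ and $\veps=1/(2n^2\Delta^z)$. \qed
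\end{proof}

\noindent The hard instances of~\cite{GJ} have singleton groups of unit weight and nonzero distances in $\{1,2,3\}$. So, under Gap-ETH, the factors in Corollary~\ref{cor:exact} cannot be lowered in FPT time.

\section{FPT Lower Bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We use Gap-ETH~\cite{Dinur,MR} in its randomized form. It is commonly stated for formulas with a linear number of clauses, so we may measure the size of a formula by its number of clauses.

\begin{definition}[Randomized Gap-ETH]
There are constants $\beta,\tau>0$ such that no bounded-error randomized algorithm solves the following problem in time $O(2^{\tau m})$. Given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\beta m$ clauses.
\end{definition}

In a uniform metric with unit weights, the cost of a group is the number of its points at which no center is open. Bhattacharya \emph{et al.}~\cite{BCMN} used this view to prove polynomial-time hardness. We cover the formula by a constant number of small sets of clauses, in the manner of Chalermsook \emph{et al.}~\cite{CCK}. An assignment for one such set is then represented by a codeword of unopened points. This keeps $k$ linear in $m$.

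\paragraph{Parameters.}
We may assume that $\alpha$ is an integer. Let $q\ge2$ be an integer constant, to be fixed at the end, and choose an integer $s$ with $(1-1/q)^s<\beta/2$. Put
\[
r=2\alpha+1,\qquad Q=2^{16\alpha^2+1},\qquad K=2\alpha\binom{r+s}{r}.
\]
By repeating a clause fewer than $q^K$ times, we make $m$ divisible by $q^K$. For large $m$, every assignment of a no-instance still violates at least $\beta m/2$ clauses. Put
\[
A=3m/q,\qquad B=4\alpha A,\qquad M=4\alpha B=16\alpha^2A .
\]

\paragraph{Labels.}
Split the clauses into $q^K$ equal parts indexed by $[q]^K$. For $i\in[K]$, let $\Gamma_i$ be the union of the parts whose $i$-th coordinate is $1$. Then $|\Gamma_i|=m/q$. Any $s$ of these sets together miss exactly $(1-1/q)^sm<\beta m/2$ clauses.

A \emph{label} for $i$ is an assignment to the variables of $\Gamma_i$ that satisfies $\Gamma_i$. There are at most $2^A$ labels for each $i$. We assume that there is at least one, since otherwise the formula is unsatisfiable. Two labels are \emph{consistent} if they agree on their common variables.

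\paragraph{Codewords.}
Greedily select words of $[Q]^M$ so that any two agree in at most $A$ positions. Each selected word rules out at most $\binom MAQ^{M-A}\le2^MQ^{M-A}$ words. So we obtain at least $Q^A/2^M=2^A$ words. For each $i$, give the labels for $i$ distinct words. Let $X_i=\{i\}\times[M]\times[Q]$. If a label $a$ for $i$ has the word $(x_1,\dotsc,x_M)$, put
\[
E_i(a)=\{(i,t,x_t):t\in[M]\}\subseteq X_i .
\]
Thus $|E_i(a)|=M$, and $|E_i(a)\cap E_i(a')|\le A$ for $a\ne a'$.

\paragraph{The instance.}
Let $\X=F=X_1\cup\dots\cup X_K$, with distance $1$ between distinct points, and let $k=|\X|-KM$. All weights are $1$. A nonempty set $S$ is a group if there is a set $I\subseteq[K]$ with $|I|\le r$ and $S\subseteq\bigcup_{i\in I}X_i$ such that
\begin{equation}\label{eq:group}
\sum_{i\in I}|S\cap E_i(a_i)|\le B\quad\text{for all pairwise consistent labels }(a_i)_{i\in I}.
\end{equation}
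For a nonempty center set $C$, the cost of a group $S$ is $|S\setminus C|$, whatever the value of $z$.

\begin{lemma}\label{lem:gap}
If the formula is satisfiable, then $OPT\le B$. If $OPT\le\alpha B$, then some assignment violates fewer than $\beta m/2$ clauses.
\end{lemma}
\begin{proof}
A satisfying assignment induces pairwise consistent labels $a_1,\dotsc,a_K$. Open the $k$ points outside $\bigcup_iE_i(a_i)$. By~\eqref{eq:group}, every group has cost at most $B$.

Conversely, let $C$ be a solution with $\fair{C}\le\alpha B$. Let $Z=\X\setminus C$ and $Z_i=Z\cap X_i$. Then $|Z|\ge KM$, and $|Z\cap S|\le\alpha B$ for every group $S$.

Each $X_i$ splits into $4\alpha$ sets of the form $\{i\}\times T\times[Q]$ with $|T|=B$. Such a set meets every $E_i(a)$ in exactly $B$ points, so it is a group. Hence $|Z_i|\le4\alpha\cdot\alpha B=\alpha M$. Call $i$ \emph{heavy} if $|Z_i|\ge M/2$. If there are $h$ heavy indices, then $KM\le h\alpha M+KM/2$. So $h\ge K/(2\alpha)=\binom{r+s}{r}$.

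For a heavy index $i$ we have $|Z_i|\ge2\alpha B>\alpha B$, so $Z_i$ is not a group. Taking $I=\{i\}$ in~\eqref{eq:group}, we find a label $a_i$ with $|Z_i\cap E_i(a_i)|>B$. By Ramsey's theorem, among these $h$ labels there are $r$ that are pairwise inconsistent or $s$ that are pairwise consistent.

Suppose that the labels $(a_i)_{i\in I}$ are pairwise inconsistent, with $|I|=r$. Choose $S_i\subseteq Z_i\cap E_i(a_i)$ with $|S_i|=B/2$, and let $S=\bigcup_{i\in I}S_i$. A pairwise consistent family $(a_i')_{i\in I}$ has $a_i'=a_i$ for at most one $i$. For every other $i$, we have $|S\cap E_i(a_i')|\le A\le B/2$. The sum in~\eqref{eq:group} is therefore at most $B/2+(r-1)A=B$, and $S$ is a group. But $|Z\cap S|=rB/2>\alpha B$, a contradiction.

So $s$ of the labels are pairwise consistent. They extend to a single assignment that satisfies $s$ of the sets $\Gamma_i$. This assignment violates fewer than $\beta m/2$ clauses. \qed
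\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Suppose that an $\alpha$-approximation runs in time $2^{o(k)}\cdot n^c$, for a constant $c\ge1$.

Up to factors polynomial in $m$, the labels and the code are found in time $Q^{2M}$. There are at most $(K+1)^r\,2^{rMQ}$ pairs $(I,S)$, and each is tested against at most $2^{rA}$ families of labels. The numbers $r$, $Q$ and $M/A$ depend only on $\alpha$, and $K$ is a constant. Hence both $n$ and the construction time are at most $2^{c_\alpha A}\cdot m^{O(1)}$, where $c_\alpha$ depends only on $\alpha$, and in particular not on $q$.

Now fix $q>6c\,c_\alpha/\tau$. Then $c\,c_\alpha A<\tau m/2$, and $k=KM(Q-1)=\Theta(m)$. Building the instance, running the approximation algorithm and evaluating its output take time $2^{\tau m/2+o(m)}$. By Lemma~\ref{lem:gap}, testing whether the output has cost at most $\alpha B$ distinguishes the two cases of Gap-ETH. This is a contradiction. \qed
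\end{proof}

\section{Conclusion}

For every fixed $\veps$, the factor $3^z+\veps$ for socially fair clustering can be reached in time $2^{O(k)}\cdot n\log^3n$. Under Gap-ETH, the constant $3^z$ is optimal by~\cite{GJ}, and the single-exponential dependence on $k$ is optimal by Theorem~\ref{thm:lower}. With a larger function of $k$, the dependence on $1/\veps$ can be made linear.

The joint dependence on $k$ and $\veps$ remains open. For example, at $\veps=1/k$ we do not improve on $k^{O(k)}\cdot n^{O(1)}$. We also do not know whether Theorem~\ref{thm:main} can be derandomized, or whether the exact factor $3^z$ is achievable in FPT time for arbitrary distances and weights.

\appendix

\section{A Rough Approximation (Proof of Lemma~\ref{lem:rough})}\label{app:rough}

We adapt the weighted farthest-point rule of Dyer and Frieze~\cite{DF}. Let $p_1$ maximize $\omega_p$. For $t=1,\dotsc,k$, let $C^{(t)}=\{\nu(p_1),\dotsc,\nu(p_t)\}$, let $p_{t+1}$ maximize $\omega_p\,d(p,C^{(t)})$, and let $\lambda_t$ be this maximum. Then $\lambda_1\ge\dots\ge\lambda_k$. Each round takes $O(n)$ time. We return $C_0=C^{(k)}$. By Fact~\ref{fact:max}, it suffices to show that $\lambda_k\le5\,\opt$.

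There are indices $s<t\le k+1$ such that $p=p_s$ and $q=p_t$ share a closest optimal center. Thus $d(p,q)\le\dst(p)+\dst(q)$. By Fact~\ref{fact:max}, both $\omega_p\dst(p)$ and $\omega_q\dst(q)$ are at most $\opt$.

Suppose that $\omega_q\le2\omega_p$. Since $d(p,\nu(p))\le\dst(p)$, we get
\[
\lambda_k\le\lambda_{t-1}\le\omega_q\,d(q,\nu(p))\le\omega_q\big(\dst(q)+2\dst(p)\big)\le5\,\opt .
\]

Now suppose that $\omega_q>2\omega_p$. Then $s>1$. Let $C=C^{(s-1)}$. The choice of $p$ gives $\omega_q\,d(q,C)\le\omega_p\,d(p,C)$, and so $d(q,C)\le d(p,C)/2$. By the triangle inequality, $d(p,C)\le2d(p,q)$. Hence
\[
\lambda_k\le\lambda_{s-1}=\omega_p\,d(p,C)\le2\omega_p\big(\dst(p)+\dst(q)\big)\le3\,\opt .
\]
In both cases $\lambda_k\le5\,\opt$. \qed

\section{Pruning the Requests (Proof of Lemma~\ref{lem:prune})}\label{app:prune}

The rule is the one used for bottleneck and weighted center problems in~\cite{HS,Plesnik}. Scan the requests in order of nondecreasing radius. Keep $(q,\rho)$ if $d(q,q')>\rho+\rho'$ for every request $(q',\rho')$ kept so far. Fail as soon as $k+1$ requests have been kept. This takes $O(|R|(k+\log|R|))$ time.

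No center serves two kept requests. So if $R$ is valid, at most $k$ requests are kept.

If $(q,\rho)$ is discarded, then some kept request $(q',\rho')$ has $\rho'\le\rho$ and $d(q,q')\le\rho+\rho'$. For every $x\in\X$,
\[
d(x,q')+\rho'\le d(x,q)+3\rho\le3\big(d(x,q)+\rho\big).
\]
Taking the minimum over $R$ gives $u_{R'}\le3u_R$. \qed

\section{Bi-criteria Approximation (Proof of Lemma~\ref{lem:bicriteria})}\label{app:bicriteria}

Solve the standard relaxation, which is also the one used in~\cite{GJ}:
\begin{align*}
\text{minimize}\quad&\gamma\\
\text{subject to}\quad&\textstyle\sum_{f\in F}y_f=k,\\
&\textstyle\sum_{f\in F}x_{f,p}=1&&(p\in P),\\
&0\le x_{f,p}\le y_f&&(f\in F,\ p\in P),\\
&\textstyle\sum_{p\in P_j}w(p)\sum_{f\in F}x_{f,p}\,d(p,f)^z\le\gamma&&(j\in[\ell]).
\end{align*}
Its optimal value is at most $OPT$. For each $p$, let $\rho_p$ be the least radius for which the set $F_p=\{f\in F:d(p,f)\le\rho_p\}$ satisfies $\sum_{f\in F_p}x_{f,p}\ge\eta$. Less than an $\eta$ fraction of $p$ is assigned at distance below $\rho_p$. All of $p$ is assigned at distance at least $a_p$, and $a_p\le\rho_p$. Therefore
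\[
\sum_{f\in F}x_{f,p}\,d(p,f)^z\ge\eta\,a_p^z+(1-\eta)\,\rho_p^z .
\]
It remains to find a small set $D$ that meets every $F_p$. For such a set $b_p\le\rho_p$, and the lemma follows from the last constraint of the LP.

Every $F_p$ has $\sum_{f\in F_p}y_f\ge\eta$. So a center drawn with probabilities $y_f/k$ lies in $F_p$ with probability at least $\eta/k$. By averaging, for any set $P'\subseteq P$ some center lies in $F_p$ for at least an $\eta/k$ fraction of the points $p\in P'$. We build $D$ greedily, each time adding a center that lies in the largest number of sets not yet met. After $t$ steps, at most $n\,e^{-\eta t/k}$ sets remain. Hence $|D|\le(k/\eta)\ln n+1$. There are also at most $n$ steps, so the running time is polynomial. \qed

\end{document}
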